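# How Many Spare Neurons Connect Solutions with Separable Features?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Bréchet and Mondelli proved that two solutions of a $K$-class problem are joined by a low-loss path if their features stay linearly separable when $K$ neurons are removed from every hidden layer. We determine how far this number of spare neurons can be lowered. For the usual monotone activations, at every depth and for all hidden widths at least $2K$, we show that: *(i)* $K-3$ spare neurons are sufficient and, in the worst case, necessary, so that none are needed for two or three classes, and *(ii)* with $s<K$ spare neurons, the worst-case cross-entropy barrier is $(1-s/K)\log(K-s)$, up to an additive $O(\log^2K/K)$. With $o(K)$ spare neurons, every path between two almost perfect classifiers may therefore have to climb to nearly the chance level $\log K$, although both have separable features at every layer. The same construction shows that their width condition of order $\sqrt N$, for $N$ samples, is optimal up to a factor $\sqrt{\log N}$.

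## 1 Introduction

Independently trained neural networks can often be joined by paths of low loss [5, 7]. Nguyen, Bréchet and Mondelli [17] explain this by a trade-off between the quality of the features and the number of neurons that can be set aside. Their *subnetwork bound* [17, Theorem 4.1] controls the loss on a path by the loss of small networks, built on the spare neurons and retrained on the remaining features. They work out both ends of the trade-off. If the features are only generic, and the last hidden layer can be pruned, then two layers of width $\Omega(\sqrt N)$ suffice [17, Corollary 4.3]. If the features are linearly separable, then one spare neuron per class in each layer suffices [17, Corollary 4.4].

These are sufficient conditions, and their paths are of a special kind: a second classifier is built on the spare neurons before the first one is touched. A general path can release the classes one at a time, reuse neurons as they become free, and call on the upper layers for help. On separable data one might therefore expect a few spare neurons to be enough, whatever the number of classes. We show that this freedom saves exactly three neurons.

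**Main contributions.** Let $K$ be the number of classes, $s$ the number of spare neurons per layer, and $H(j)=\frac jK\log j$. For balanced classes, $H(j)$ is the loss of a classifier that identifies $K-j$ classes and guesses among the other $j$.

- Theorem 4.1 constructs, for every $s\le K-4$, two solutions with separable features that are divided by a barrier. For smooth activations its height is at least $H(K-s-2)-\epsilon$. The height does not decay with the widths or the depth, and only the first hidden layer is short of spare neurons.
- Theorem 4.2 shows that the barrier never exceeds $H(K-s-1)$, and that it vanishes for $s\ge K-3$. Together, the two theorems give the exact threshold and the whole trade-off curve up to a vanishing error (Corollary 4.3).
- Corollary 4.4 treats the other end of the trade-off. At width of order $\sqrt{N/\log N}$, all the feature assumptions of [17, Corollary 4.3] can hold while the barrier is a positive constant.

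**Proof techniques.** The lower bound looks only at the kernel of the first weight matrix. Our inputs contain the label twice. One copy is a sign pattern in $K$ coordinates of very different magnitudes, and we prove that $q$ linear measurements reveal essentially only $q$ of the signs. The other copy is a small two-dimensional displacement from a bent surface. A network can read it with an affine map of its first-layer features, but it needs all except $s$ of these neurons to do so. One solution reads the first copy and the other reads the second. On any path between them, the kernel reaches a position where the displacement is already hidden and only $s+2$ signs are visible. No choice of the upper layers can then recover the label. The upper bound rests on the observation that a neuron *in use* can be turned into a detector for one class without causing any error on that class.

## 2 Further Related Work

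The closest work is [17], which builds on the dropout stability condition of Kuditipudi et al. [10]. Neither paper proves a lower bound in terms of spare neurons. Disconnected solutions are known for two-layer networks with few neurons [6], with an arbitrary width and a two-neuron teacher [10, Theorem 4], and with width $N$ [16]. These examples do not address the hypothesis of separable features or the dependence on the number of classes. In the positive direction, one layer of width $N+1$ connects all sublevel sets of suitable deep networks [15, 16], one extra neuron connects the permuted copies of a minimum [5, 18], and barriers decay with the width in regularized shallow networks [3, 6].

For binary separable data, moving neurons along a separating direction according to the signs of their output weights is a known device in the study of critical points and of SGD [4, 12]. Laurent and von Brecht [12] also note that their binary results do not extend to the multiclass hinge loss. We use this device in Section 6, with the almost linear layers of [9]. Blind directions of narrow layers are familiar from approximation theory [8, 13]. The use of random magnitudes to single out one basis of a matrix in Claim 5.1 follows the isolation lemma [14].

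## 3 Preliminaries

Let $[n]=\{1,\dots,n\}$. A network with $L\ge2$ layers, widths $n_0,\dots,n_L$ and parameters $\theta=(W_l,b_l)_{l\in[L]}$ computes
$$
f_0=x,\qquad f_l=\sigma(W_l^Tf_{l-1}+b_l)\quad(l\in[L-1]),\qquad f_L=W_L^Tf_{L-1}+b_L .
$$
We write $K=n_L\ge2$. Unlike [17], we allow a bias in the output layer, so that separability means the same thing at every layer. Section 4 explains how to remove it. For samples $(x_j,y_j)\in\mathbb R^{n_0}\times[K]$, the loss is
$$
\Phi(\theta)=\frac1N\sum_{j=1}^N\Psi(f_L(\theta,x_j),y_j),\qquad \Psi(o,y)=-o_y+\log\sum_{k=1}^Ke^{o_k}.
$$
The *barrier* between $\theta_0$ and $\theta_1$ is the infimum, over continuous paths $\theta(t)$ joining them, of $\max_t\Phi(\theta(t))-\max(\Phi(\theta_0),\Phi(\theta_1))$.

A *separator* of class $k$ is an affine function that is positive on the samples of class $k$ and negative on all others. As in [17], inputs or features are *linearly separable* if every class has a separator. We say that $\theta$ *has $s$ spare neurons* if each hidden layer contains $s$ neurons whose removal leaves its features linearly separable. In this language, [17, Corollary 4.4] gives zero barrier for $s=K$, separable inputs and hidden widths at least $2K$.

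Throughout, $\sigma$ is continuous and nondecreasing, and has a positive derivative at some point $t_0$. Hence $\sigma(t)-\sigma(t_0)$ has the sign of $t-t_0$. The lower bound concerns two types of activations.

- **(S)** $\sigma$ is real analytic and not affine on some open interval, and is definable in the real field with exponentiation. Examples are tanh, sigmoid, softplus and ELU. Definability is used only to pass from a distribution to a finite sample.
- **(R)** $\sigma(t)=\max(t,\alpha t)$ with $0\le\alpha<1$, that is, ReLU or leaky ReLU.

For $r\ge2$, put
$$
p_r=1\ \text{ for type (S)},\qquad p_r=\max\Big\{\tfrac18,\ 1-(r+1)2^{2-r}-2^{-K/2}\Big\}\ \text{ for type (R)}.
$$

## 4 Main Results: Statement and Discussion

The first theorem is the lower bound. Its proof occupies Section 5.

**Theorem 4.1.** *Let $\sigma$ be of type (S) or (R). Let $0\le s\le K-4$, $2\le r\le K-s-2$ and $\epsilon>0$. Take any $L\ge2$, any hidden widths $n_1,\dots,n_{L-1}\ge2K$, and $n_0=n_1-s+K$. Then there are a linearly separable dataset and two points $\theta_0,\theta_1$, each with $s$ spare neurons and loss at most $\epsilon$, such that every continuous path between them satisfies*
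$$
\max_t\Phi(\theta(t))\ \ge\ p_r\,H(K-s-r)-\epsilon .
$$
*Both points use only $K$ neurons in each of the layers $2,\dots,L-1$. For type (R), one can take $N\le C(K,\epsilon)\,L\,n_{\rm par}\log n_{\rm par}$, where $n_{\rm par}$ is the number of parameters.*

The second theorem, proved in Section 6, is the matching upper bound. Set $\bar H=H(K-s-1)$ if $s\le K-4$, and $\bar H=0$ otherwise.

**Theorem 4.2.** *Let all hidden widths be at least $K$, let the dataset be linearly separable, and let $\theta_0,\theta_1$ have $s\ge0$ spare neurons. For every $c>\max(\Phi(\theta_0),\Phi(\theta_1),\bar H)$, there is a piecewise linear path from $\theta_0$ to $\theta_1$ on which $\Phi<c$.*

**The exact threshold and the trade-off curve.** Fix $\sigma$, $K$, the depth, and hidden widths at least $2K$. Let $\beta(s)$ be the supremum of the barrier over all input dimensions, all linearly separable datasets and all pairs of points with $s$ spare neurons. The following is proved in Appendix A.1.

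**Corollary 4.3.** *Let $\sigma$ be of type (S) or (R), and let $0\le s<K$. Then $\beta(s)=0$ if and only if $s\ge K-3$. Moreover, with an absolute implied constant,*
$$
\beta(s)=\Big(1-\frac sK\Big)\log(K-s)-O\Big(\frac{\log^2K}{K}\Big).
$$
*For type (S) and $s\le K-4$, one has $H(K-s-2)\le\beta(s)\le H(K-s-1)$.*

For ten classes, seven spare neurons always suffice and six do not. For two or three classes, separable features guarantee connectivity with no spare neuron at all.

**Tightness of the subnetwork bound.** On the examples of Theorem 4.1, the bound of [17, Theorem 4.1], whose proof is unaffected by an output bias, is at most $H(K-s)+\epsilon$. Indeed, set aside $s$ unused neurons in the first layer and $K$ in each later one. The subnetwork that starts at the input can identify the $s$ most frequent classes, and those that start at a hidden layer can identify all classes. Thus, for type (S), the subnetwork bound is within two neurons of the truth for every $s\le K-4$, even though it comes from a very restricted family of paths.

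**The square-root width condition.** Corollary 4.3 of [17] concerns ReLU networks without output bias and distinct inputs. It bounds the barrier by $\varepsilon$ when both endpoints satisfy the following.

- (A1) A set of $s'\le n_{L-1}/2$ neurons of the last hidden layer is removed, and $4\lfloor n_{L-2}/8\rfloor\lfloor s'/(4K)\rfloor\ge N$.
- (A1-b) After this removal, refitting the output weights gives a loss at most $\varepsilon$ above the original one.
- (A2) The features of some $d=\lceil n_{L-2}/2\rceil$ neurons of layer $L-2$ are in generic position, meaning that any $d+1$ of the feature vectors are affinely independent.
- (A3) In each earlier hidden layer, the feature vectors remain distinct after removing some neuron.

With half of the last hidden layer removed, (A1) asks for width of order $\sqrt N$. This requirement comes from memorizing arbitrary labels, which might seem unnecessary for endpoints that already fit the data. The next corollary, proved in Appendix A.2, shows that it is nearly optimal.

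**Corollary 4.4.** *Fix $L\ge4$, and consider ReLU networks without output bias, with $K=4$, $n_1=2n$ and $n_2=\dots=n_{L-1}=n$. For all large $n$, there are $N\le C_Ln^2\log n$ samples with distinct inputs in $\mathbb R^{2n+4}$, and two points with barrier at least $1/25$, that satisfy (A2), (A3), and (A1-b) with $s'=\lfloor n/2\rfloor$ and $\varepsilon=0$.*

**Networks without output bias.** Removing the output bias only shrinks the set of paths. For $L\ge3$, the endpoints in Theorem 4.1 can replace the bias by one unused neuron of the last hidden layer, held at a nonzero constant. The lower bound therefore holds in the architecture of [17].

Theorem 4.2 holds there if the last hidden layer has one more spare neuron, width at least $K+1$, and separators without constant term. One first moves the output weights off the extra neuron, using convexity. One then brings that neuron to a fixed position by [17, Claim 5.1] and makes it constant.

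## 5 Proof of Theorem 4.1

We work with the truncated loss $\bar\Psi=\min(\Psi,K\log K)$. For every $o\in\mathbb R^K$ and every nonempty $Y\subseteq[K]$,
$$
\sum_{y\in Y}\bar\Psi(o,y)\ \ge\ |Y|\log|Y|. \tag{1}
$$
This is immediate if some term is truncated. Otherwise it follows from Jensen's inequality, since the softmax probabilities sum to at most one on $Y$.

We begin with two claims, one for each copy of the label. Let $y$ be uniform on $[K]$. Independently, let $\log\xi_1,\dots,\log\xi_K$ be i.i.d. uniform on $[-T,0]$. Define $u\in\mathbb R^K$ by
$$
u_y=\xi_y,\qquad u_i=-\xi_i\quad(i\ne y). \tag{2}
$$

**Claim 5.1.** *For every $\epsilon>0$ there is $T$ such that, for all $1\le q<K$, all $P\in\mathbb R^{q\times K}$ of rank $q$ and all measurable $F:\mathbb R^q\to\mathbb R^K$,*
$$
\mathbb E\,\bar\Psi(F(Pu),y)\ \ge\ H(K-q)-\epsilon .
$$

**Proof of Claim 5.1.** For a set $S$ of $q$ columns, let $v_S(\xi)=|\det P_S|\prod_{i\in S}\xi_i$. Fix a small $\gamma>0$. For each $S$ with $\det P_S\neq0$, define
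$$
\begin{aligned}
G_S&=\{\xi\in[e^{-T},1]^K:\ v_{S'}(\xi)<v_S(\xi)\text{ for all }S'\ne S\},\\
G'_S&=\{\xi\in[2e^{-T},\tfrac12]^K:\ v_{S'}(\xi)\le\gamma\, v_S(\xi)\text{ for all }S'\ne S\}.
\end{aligned}
$$
The sets $G_S$ are disjoint and $G_S'\subseteq G_S$. For two distinct sets with nonzero determinants, $\log(v_S/v_{S'})$ has density at most $1/T$. A union bound gives
$$
\sum_S\mathbb P(G'_S)\ \ge\ 1-\frac{2K\log2+4^K\log(1/\gamma)}{T}. \tag{3}
$$

Fix $S$ and the label $y$. Through the signs in (2), the linear map
$$
u'_S=u_S-P_S^{-1}P_{S^c}u_{S^c},\qquad u'_{S^c}=u_{S^c}
$$
defines a map $\xi\mapsto\xi'$ of determinant one, and $Pu'=P_Su_S$. By Cramer's rule, for $\xi\in G'_S$, $i\in S$ and $j\notin S$,
$$
\big|(P_S^{-1}P_{S^c})_{ij}\big|\,\frac{\xi_j}{\xi_i}=\frac{v_{(S\setminus\{i\})\cup\{j\}}(\xi)}{v_S(\xi)}\le\gamma .
$$
Thus $|\xi'_i/\xi_i-1|\le K\gamma$ for all $i$. If $\gamma$ is small in terms of $K$, it follows that $\xi'\in G_S$. The density $\prod_i(T\xi_i)^{-1}$ at $\xi'$ is at least $(1+K\gamma)^{-K}$ times its value at $\xi$. Changing variables and averaging over $y$, we obtain
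$$
\mathbb E\big[\mathbf 1_{G_S}(\xi)\,\bar\Psi(F(Pu),y)\big]\ \ge\ (1+K\gamma)^{-K}\,\mathbb E\big[\mathbf 1_{G'_S}(\xi)\,\bar\Psi(F(P_Su_S),y)\big].
$$
For each of the $K-q$ labels $y\notin S$, we have $u_S=-\xi_S$. By (1), the last expectation is at least $\mathbb P(G'_S)H(K-q)$. Now sum over $S$, use (3), and take first $\gamma$ small and then $T$ large. Neither choice depends on $P$ or $F$. $\square$

The next claim provides points on a level set of a map $z\mapsto A\sigma(z)\in\mathbb R^2$. The tangent spaces at these points vary so much that every fixed subspace of dimension $r$ is transverse to many of them.

**Claim 5.2.** *Let $K\ge4$, $m\ge K+4$, $2\le r\le m$ and $0<\epsilon<1/8$. There are $A\in\mathbb R^{2\times m}$, $c_0\in\mathbb R^2$, $\kappa>0$ and points $z^1,\dots,z^R\in\mathbb R^m$ with the following properties.*

*(i) For each $\nu$, the function $\sigma$ is differentiable at all coordinates of $z^\nu$, we have $A\sigma(z^\nu)=c_0$, and $J_\nu=A\operatorname{diag}(\sigma'(z^\nu))$ has rank two.*

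*(ii) For every $V\in\mathbb R^{m\times r}$ with orthonormal columns, both singular values of $J_\nu V$ are at least $\kappa$ for a fraction at least $p_r-\epsilon$ of the indices $\nu$.*

**Proof of Claim 5.2.** It is enough to prove (ii) with the conclusion that $J_\nu V$ has rank two. Indeed, the $\lceil(p_r-\epsilon)R\rceil$-th largest of the second singular values is then a positive continuous function of $V$ on a compact set.

Let $w\in\mathbb R^m$ be $(1,-1,2,-2,\dots,m/2,-m/2)$ if $m$ is even. If $m$ is odd, take this vector in dimension $m-3$ and append $m,\ m+1,\ -2m-1$. The entries of $w$ are distinct and nonzero, they sum to zero, and each sign occurs at least $\lfloor m/2\rfloor$ times. Let $A$ have columns $a_i=(1,w_i)^T$.

For $V\in\mathbb R^{m\times2}$ of rank two, let $V_{ij}$ be the minor formed by rows $i$ and $j$. The Cauchy–Binet formula gives, for $d\in\mathbb R^m$,
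$$
\det(A\operatorname{diag}(d)V)=\sum_{i<j}C_{ij}d_id_j=\tfrac12\,d^TCd,\qquad C_{ij}=(w_j-w_i)V_{ij}. \tag{4}
$$
The matrix $C$ is symmetric, has zero diagonal, and is nonzero.

*Type (R).* Call $S\subseteq[m]$ admissible if it contains indices $i,j$ with $w_i>0>w_j$. For such $S$ there is a point $z^S$, positive on $S$ and negative off $S$, with $A\sigma(z^S)=(1,0)^T$. To find it, give the coordinates other than $i,j$ tiny values of the required signs, and solve for these two. The solution is positive because $(1,0)^T$ is interior to the cone spanned by $a_i,a_j$. We take one point for each admissible set. Its slopes are $d_i=1$ on $S$ and $d_i=\alpha$ off $S$, so (i) holds.

A uniformly random $S$ is inadmissible with probability at most $2^{1-\lfloor m/2\rfloor}\le\min(\frac18,2^{-K/2})$. It therefore suffices to show that, for uniform $d\in\{\alpha,1\}^m$ and $V$ of rank $r$, the matrix $A\operatorname{diag}(d)V$ has rank two with probability at least $\max\{\frac14,\,1-(r+1)2^{2-r}\}$.

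For the first bound, apply (4) to two columns of $V$, pick $C_{ij}\ne0$, and condition on all slopes except $d_i,d_j$. The mixed difference of (4) over the four remaining choices is $(1-\alpha)^2C_{ij}\ne0$. So at least one choice gives a nonzero determinant.

For the second bound, multiply $V$ on the right by an invertible matrix so that $r$ of its rows form the identity. Condition on the slopes belonging to the other rows. The $r$ columns of $A\operatorname{diag}(d)V$ are now independent. Each is uniform on two distinct points, and the $r$ differences are pairwise nonparallel. Hence a given line contains both possible values of at most one column. All columns vanish with probability at most $2^{-r}$. The probability that column $j$ is the first nonzero one and all later columns lie in its span is at most $2^{-(j-1)}2^{-(r-j-1)}=2^{2-r}$. Summing over $j$ gives the bound.

*Type (S).* It suffices to treat $r=2$. Choose $t_*$ in the interval of analyticity with $\sigma'(t_*)\sigma''(t_*)\ne0$. For $h$ in a small ball around the origin of $\ker A$, use the local inverse of $\sigma$ to define
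$$
z_i(h)=\sigma^{-1}\Big(\sigma(t_*)+\frac{\sigma'(t_*)^2}{\sigma''(t_*)}\,h_i\Big).
$$
All these points satisfy (i), with $c_0=\sigma(t_*)A\mathbf 1$. Their normalized slopes are analytic and, for some constant $\mu$, satisfy
$$
d_i(h):=\sigma'(z_i(h))/\sigma'(t_*)=1+h_i+\mu h_i^2+O(h_i^3).
$$

We show that $d(h)^TCd(h)$ does not vanish identically. Suppose that it does. The terms of order zero and one give $\mathbf 1^TC\mathbf 1=0$ and $C\mathbf 1\in\operatorname{span}(\mathbf 1,w)$. Since $w\perp\mathbf 1$, we get $C\mathbf 1=\lambda w$ for some $\lambda$. The term of order two then says that the quadratic form of
$$
Q=C+2\mu\lambda\operatorname{diag}(w)
$$
vanishes on $\ker A$. As $Q\mathbf 1$ is a multiple of $w$, the form vanishes on all of $\ker A\oplus\mathbb R\mathbf 1=w^\perp$. Evaluate it at the vector with entries $1/w_i$ and $-1/w_j$ in positions $i$ and $j$, and zeros elsewhere. This gives $C_{ij}=\mu\lambda(w_i+w_j)$, that is,
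$$
V_{ij}=\mu\lambda\,\frac{w_i+w_j}{w_j-w_i}\qquad(i\ne j).
$$
With $(w_1,\dots,w_4)=(1,-1,2,-2)$, the Plücker relation $V_{12}V_{34}-V_{13}V_{24}+V_{14}V_{23}=0$ becomes $(\mu\lambda)^2(0-9+\frac19)=0$. Hence $C=0$, a contradiction.

As $V$ varies, the functions $h\mapsto d(h)^TCd(h)$ are thus nonzero elements of one vector space of analytic functions, of some dimension $D\le m^2$. Draw $R\ge D/\epsilon$ independent uniform points from the ball. A nonzero analytic function vanishes only on a null set. So, almost surely, each successive point lowers the dimension of the subspace vanishing at the previous ones, until that subspace is zero. Applying this to every $D$-subset, we see that no nonzero function in the space vanishes at $D$ of the points. Their images under $z(\cdot)$ satisfy (ii). $\square$

**Proof of Theorem 4.1.** We may assume that $\epsilon$ is small in terms of $K$, and lose factors depending on $K$ in front of it. Put $m=n_1-s\ge K+4$ and $M=K-s$. Then $n_0=m+K$ and $n_0-n_1=M$. Let $\pi_z$ and $\pi_u$ be the projections of $\mathbb R^m\times\mathbb R^K$ onto its factors. Fix the objects given by Claims 5.1 and 5.2. Three more positive parameters $\eta,\delta,\rho$ will be chosen, in this order, independently of the path.

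*Step 1: the distribution.* Let $\omega_k=(\cos\frac{2\pi k}K,\sin\frac{2\pi k}K)^T$, and let $J_\nu^+$ be a right inverse of $J_\nu$. Draw $(u,y)$ as in (2). Independently, draw $\nu$ uniformly from $[R]$, and then $\zeta$ uniformly from the unit ball of $\ker J_\nu$. The input is
$$
x=(z^\nu+\rho z,\ \rho u),\qquad\text{where}\quad z=\zeta+\delta J_\nu^+\omega_y .
$$
The last $K$ coordinates of $x$ are separators of the $K$ classes. The dataset will be an i.i.d. sample from this distribution.

*Step 2: the endpoints.* The first layer of $\theta_0$ computes $f=\sigma(\pi_zx)$ on $m$ neurons, and its other $s$ neurons have zero weights. By Claim 5.2(i), as $\rho\to0$,
$$
\frac{Af-c_0}{\rho\delta}=\omega_y+o(1),
$$
uniformly on the support of the distribution. For small $\rho$, class $k$ therefore has the separator
$$
\Big\langle\omega_k,\frac{Af-c_0}{\rho\delta}\Big\rangle-\frac{1+\cos(2\pi/K)}2 .
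$$
The first layer of $\theta_1$ computes $\sigma(t_0+\rho u_k)$, $k\in[K]$, on $K$ neurons, and its other neurons have zero weights. These features are separable too.

In both networks, neuron $k\le K$ of each later hidden layer has pre-activation $t_0+g_k$, where $g_k$ is a separator of class $k$ on the previous layer. The other neurons have zero weights. Separability is thus preserved. The output is a large multiple of the separators of the last hidden layer, so the loss on the sample is at most $\epsilon$. Both points have $s$ spare neurons.

*Step 3: a critical position of the kernel.* Take any continuous path from $\theta_0$ to $\theta_1$, with first weight matrix $W_1(t)$. Consider
$$
\mathcal G=\{(t,E):\ t\in[0,1],\ E\subseteq\ker W_1(t)^T\text{ a subspace of dimension }M\}.
$$
This set is compact. Its fibre over each $t$ is a nonempty Grassmannian, hence connected. So $\mathcal G$ is connected: a partition into two nonempty closed sets would project to such a partition of $[0,1]$.

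Let $\tau_1\ge\dots\ge\tau_M$ be the singular values of $\pi_z$ restricted to $E$. They are continuous on $\mathcal G$. They all equal $0$ at $t=0$, where $E\subseteq\ker\pi_z$, and they all equal $1$ at $t=1$, where $E\subseteq\ker\pi_u$. For any $\eta\in(0,1)$ there is therefore $(t,E)\in\mathcal G$ with
$$
\tau_r=\eta .
$$
Fix this pair. Choose an orthonormal basis $e^1,\dots,e^M$ of $E$ such that the vectors $\pi_ze^i$ are orthogonal, with norms $\tau_i$. Let $V$ have the orthonormal columns $v_i=\pi_ze^i/\tau_i$, $i\le r$. Call $\nu$ *good* if it satisfies the conclusion of Claim 5.2(ii) for this $V$.

*Step 4: the loss at this position.* Condition on a good $\nu$, and write $J=J_\nu$. The output of $\theta(t)$ is a continuous function $F(z,u)$ that is invariant under translation by $E$. Set
$$
C_1=1+\frac1\kappa+\max_{\nu'}\Big(\frac{\sqrt K\,\|J_{\nu'}\|}\kappa+\|J_{\nu'}^+\|\Big).
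$$
The law of $\zeta$ has a density on $\ker J$. Given $y$, the law of $(\zeta,u)$ has a density on $\ker J\times\mathbb R^K$. Let $\Delta(a)$ be the largest total variation distance between one of these laws, over all $\nu$ and $y$, and its translate by a vector of norm at most $a$ in the corresponding space. Translation is continuous in $L^1$, so $\Delta(a)\to0$ as $a\to0$. Choose $\eta$ and then $\delta$ so that
$$
C_1\eta\le\tfrac12,\qquad \Delta(2C_1\sqrt K\,\eta)\le\frac{\epsilon}{K\log K},\qquad \Delta(C_1\delta/\eta)\le\frac{\epsilon}{K\log K}. \tag{5}
$$

First we erase the copy of the label in $z$. As $\nu$ is good, for each $k$ there is $\lambda\in\mathbb R^r$ with $JV\lambda=\delta\omega_k$ and $\|\lambda\|\le\delta/\kappa$. The vector $\hat e_k=\sum_{i\le r}\lambda_ie^i/\tau_i\in E$ satisfies $J\pi_z\hat e_k=\delta\omega_k$ and $\|\hat e_k\|\le\delta/(\kappa\eta)$. Consequently,
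$$
(z,u)-\hat e_y=(\zeta,u)+\big[(\delta J^+\omega_y,0)-\hat e_y\big].
$$
The vector in brackets depends only on $y$, lies in $\ker J\times\mathbb R^K$, and has norm at most $C_1\delta/\eta$. By the invariance of $F$ and (5),
$$
\mathbb E\,\bar\Psi(F(z,u),y)\ \ge\ \mathbb E\,\bar\Psi(F(\zeta,u),y)-\epsilon. \tag{6}
$$

Next we erase $M-r$ directions of $u$. Take a unit vector $\psi\in\mathbb R^2$ orthogonal to $Jv_r$. Since $\|\psi^TJV\|\ge\kappa$, some $i<r$ has $\|Jv_i\|\ge\kappa/\sqrt K$. The span of $e^i,e^r,e^{r+1},\dots,e^M$ has dimension $M-r+2$. It therefore contains a subspace $E'$ of dimension $M-r$ on which $J\pi_z=0$.

Write $e\in E'$ as $ae^i+e'$, with $e'$ in the span of $e^r,\dots,e^M$. Then $\|\pi_ze'\|\le\eta\|e\|$, and
$$
|a|\,\tau_i\,\|Jv_i\|=\|J\pi_ze'\|\le\|J\|\,\eta\,\|e\|.
$$
It follows that $\|\pi_ze\|\le C_1\eta\|e\|$, and hence $\|e\|\le2\|\pi_ue\|$. In particular, $\pi_uE'$ has dimension $M-r$.

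Let $\Pi$ be the orthogonal projection onto $\pi_uE'$, and let $e(u)\in E'$ be the vector with $\pi_ue(u)=\Pi u$. By invariance,
$$
F(\zeta,u)=F(\zeta-\pi_ze(u),\ u-\Pi u).
$$
The shift $\pi_ze(u)$ lies in $\ker J$ and has norm at most $2C_1\sqrt K\eta$. Conditioning on $(u,y)$ and using (5), we find
$$
\mathbb E\,\bar\Psi(F(\zeta,u),y)\ \ge\ \mathbb E\,\bar\Psi(F(\zeta,u-\Pi u),y)-\epsilon. \tag{7}
$$
The map $I-\Pi$ has rank $K-(M-r)=s+r$, and $\zeta$ is independent of $(u,y)$. Claim 5.1, applied for each fixed $\zeta$, bounds the last expectation below by $H(K-s-r)-\epsilon$.

Combining (6) and (7) and averaging over $\nu$, we conclude that every path contains a point with
$$
\mathbb E\,\bar\Psi(f_L(\theta(t),x),y)\ \ge\ (p_r-\epsilon)\big(H(K-s-r)-3\epsilon\big). \tag{8}
$$
The choices in (5) do not involve $\rho$, so $\rho$ can be taken as small as Step 2 requires.

*Step 5: a finite sample.* We use the uniform law of large numbers in the following form [1]. For a class of $[0,B]$-valued functions of pseudo-dimension $D\ge1$, an i.i.d. sample of size at least $C(B,\epsilon)D$ makes all empirical means $\epsilon$-accurate with probability at least $3/4$.

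For type (S), the subgraphs of the functions $(x,y)\mapsto\bar\Psi(f_L(\theta,x),y)$ form a definable family in the real exponential field. This structure is o-minimal [19], and definable families in o-minimal structures have finite VC dimension [11]. So $D<\infty$.

For type (R), note that $\bar\Psi(\cdot,k)$ is uniformly $\epsilon$-close on $\mathbb R^K$ to a ReLU network whose size depends only on $K$ and $\epsilon$. To see this, clip the differences $o_j-o_k$ to a large interval, and approximate on the resulting cube. Piecewise linear networks with $n_{\rm par}$ weights and $L$ layers have pseudo-dimension $O(Ln_{\rm par}\log n_{\rm par})$ [2]. Adding this bound over the $K$ labels, we see that the approximating loss class has $D\le C(K,\epsilon)Ln_{\rm par}\log n_{\rm par}$.

In both cases we get a sample on which the empirical mean of $\bar\Psi$ is within $3\epsilon$ of its expectation, for all $\theta$ at once. Since $\Psi\ge\bar\Psi$, the theorem follows from (8). $\square$

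## 6 Proof of Theorem 4.2

A point with $s$ spare neurons also has any smaller number of them, so we may assume $s\le\max(K-3,0)$.

We first study a single layer of $n\ge K$ neurons, fed with linearly separable vectors. Let $g_1,\dots,g_K$ be separators of these vectors. The state of the layer is the list $\varphi=(\varphi_1,\dots,\varphi_n)$ of its pre-activations, which are affine functions. Let $\Lambda(\varphi)$ be the infimum of the loss over all affine readouts of its features. Neuron $i$ *detects* class $k$ if $\varphi_i-t_0$ or its negative is a separator of class $k$. The output of this neuron alone then provides a separator of that class.

**Claim 6.1.** *Suppose that the features of $\varphi$ remain separable after removing $s$ neurons. For every $a>0$, there is a piecewise linear path from $\varphi$ to*
$$
\varphi^a=(t_0+ag_1,\dots,t_0+ag_K,t_0,\dots,t_0)
$$
*on which $\Lambda\le\bar H$.*

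**Proof of Claim 6.1.** We use two kinds of readout.

(a) Suppose that the classes in a proper subset $Y\subset[K]$ have separators on the features. Use large multiples of these as their logits, and use zero for the other logits. This shows that $\Lambda$ is at most $\log(K-|Y|)$ times the fraction of samples outside $Y$.

(b) Suppose that classes $3,\dots,K$ have separators on the features, and that an affine function $G$ of the features is positive on class 1 and negative on class 2. Use $TG$, $-TG$ and $T^2$ times the separators as logits, and let $T\to\infty$. This shows that $\Lambda=0$.

We also use one move. Let $G$ be an affine function of the features, and let $\chi\in\{\pm1\}$ be the sign of its coefficient on neuron $i$, chosen arbitrarily if that coefficient is zero. To *push neuron $i$ towards class $k$ along $G$* is to follow $\varphi_i+t\chi g_k$ from $t=0$ to a large $t$. Since $\sigma$ is monotone, $G$ does not decrease on class $k$ and does not increase on any other class. At the end, neuron $i$ detects class $k$.

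*Case $s\le K-4$ or $K=2$.* Let $Y$ consist of the $s+1$ most frequent classes. Turn the $s$ spare neurons into detectors of $s$ of these classes. Meanwhile $\Lambda=0$, because the other neurons separate all classes. For the remaining class $k\in Y$, take a separator $G$ that uses only non-spare neurons, and push one such neuron towards class $k$ along $G$. Every class in $Y$ keeps a separator, so (a) gives $\Lambda\le H(K-s-1)=\bar H$. At the end, the classes in $Y$ are detected by distinct neurons.

*Case $s=K-3$.* Turn the spare neurons into detectors of classes $4,\dots,K$. Let $G_1,G_2,G_3$ be separators of classes $1,2,3$ that use only non-spare neurons, and pick a non-spare neuron $i$. Two of their three coefficients on neuron $i$ have a nonnegative product. After relabeling, these are the coefficients of $G_1$ and $G_2$. Hence, for some $\lambda\in[0,1]$, the function
$$
G=\lambda G_1-(1-\lambda)G_2
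$$
does not involve neuron $i$. It is positive on class 1 and negative on class 2.

Push neuron $i$ towards class 3 along $G_3$. This leaves $G$ unchanged and keeps $G_3$ a separator. Then push another non-spare neuron towards class 2 along $-G$; one exists because $n-s\ge3$. This preserves the signs of $G$ on classes 1 and 2, and leaves the detectors of classes $3,\dots,K$ untouched. By (b), $\Lambda=0$ during both moves. At the end, the classes in $Y=\{2,\dots,K\}$ are detected by distinct neurons.

*Rearrangement.* In either case, $|Y|\le K-1<n$ designated detectors now guarantee $\Lambda\le\bar H$, by (a). All other neurons can be changed freely. For each $k\in Y$ in turn, proceed as follows. If neuron $k$ is designated, copy its pre-activation to a free neuron and designate the copy in its place. Then set $\varphi_k=t_0+ag_k$, and make neuron $k$ the designated detector of class $k$. Finally, move all free neurons to their values in $\varphi^a$. $\square$

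**Proof of Theorem 4.2.** We use induction on $L$. For $L=1$ there is no hidden layer, and the loss is convex.

Let $L\ge2$. Given a network $\theta'$ with $L-1$ layers and output $o(\theta',x)$, define an $L$-layer network $\iota_\tau(\theta')$ as follows. It has the same first $L-2$ layers. Its last hidden layer has pre-activations $t_0+\tau o_k(\theta',x)$ for $k\le K$, and $t_0$ on the remaining neurons. Its $k$-th output is
$$
\frac{\sigma(t_0+\tau o_k(\theta',x))-\sigma(t_0)}{\tau\sigma'(t_0)} .
$$
The map $\iota_\tau$ is affine. As $\tau\to0$, the loss of $\iota_\tau(\theta')$ converges to that of $\theta'$, uniformly on compact sets.

For $i\in\{0,1\}$, let $\theta_i'$ have the first $L-2$ layers of $\theta_i$, followed by the output $T(g_1,\dots,g_K)$. Here the $g_k$ are separators of the features $f_{L-2}(\theta_i,x_j)$, which are the inputs when $L=2$. Take $T$ so large that both losses are below $c$. The points $\theta_0',\theta_1'$ have $s$ spare neurons, so by induction they are joined by a piecewise linear path with loss below $c$. For small $\tau$, its image under $\iota_\tau$ also has loss below $c$.

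It remains to join $\theta_i$ to $\iota_\tau(\theta_i')$. These two points share their first $L-2$ layers, and the last hidden layer of the second is $\varphi^{\tau T}$. Claim 6.1 joins their last hidden layers by a path with $\Lambda\le\bar H<c$. By continuity and compactness, this path splits into finitely many segments, on each of which one fixed readout has loss below $c$. At the junctions and at the two ends, we stop the hidden layer and interpolate between the readouts. The loss is convex in the readout, so it stays below $c$. $\square$

## 7 Concluding Remarks

Linearly separable features guarantee connectivity exactly when there are at least $K-3$ spare neurons. Below that number, the worst-case barrier is essentially the loss of a classifier that identifies one class per spare neuron. Any substantial improvement of the conditions in [17] must therefore use more than separability or generic position. Our examples have very small margins and a first layer narrower than the input, and we do not claim that SGD finds them.

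Three questions remain: *(i)* Where does $\beta(s)$ lie between $H(K-s-2)$ and $H(K-s-1)$ for smooth activations? *(ii)* How many spare neurons are needed when the separators have a prescribed margin? *(iii)* Can the logarithm in Corollary 4.4 be removed while keeping a constant barrier?

## Appendix A: Missing Proofs

### A.1 Proof of Corollary 4.3

Theorem 4.2 gives $\beta(s)\le\bar H\le H(K-s)$. In particular, $\beta(s)=0$ for $s\ge K-3$. For $s\le K-4$, letting $\epsilon\to0$ in Theorem 4.1 gives
$$
\beta(s)\ge p_rH(K-s-r)\qquad(2\le r\le K-s-2).
$$
The choice $r=2$ shows that $\beta(s)>0$, and yields the two-sided bound for type (S).

For the asymptotic formula, take $r=\lceil2\log_2K\rceil$, so that $1-p_r=O(\log K/K^2)$. If $r\le K-s-2$, use the last display together with $H(K-s)\le\log K$ and
$$
H(K-s)-H(K-s-r)\le \frac{r(1+\log K)}K .
$$
If $r>K-s-2$, then $H(K-s)\le(r+2)\log K/K$, and $\beta(s)\ge0$ is enough. $\square$

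### A.2 Proof of Corollary 4.4

Use the distribution of Section 5 for ReLU, with $K=4$, $s=0$, $r=2$ and $m=2n$. Take $\rho$ so small that, for each $\nu$, the coordinates of $\pi_zx$ have the signs of those of $z^\nu$. We have
$$
p_2H(2)=\frac{\log2}{16}>\frac1{25}.
$$
Fix $\epsilon$ much smaller than this gap. Since $n_{\rm par}=O(Ln^2)$, Step 5 succeeds with probability at least $3/4$ for some $N\le C_Ln^2\log n$. Steps 3 and 4 use only that the first-layer kernel of $\theta_0$ lies in $\ker\pi_z$ and that of $\theta_1$ lies in $\ker\pi_u$. It is therefore enough to build endpoints with these two properties, loss at most $\epsilon$, and the required features.

Let $d=\lceil n/2\rceil$, and let $v(x)$ consist of the first $2n-5$ coordinates of $\sigma(\pi_zx)$. Condition on the label and on the admissible set $S$ that indexes $z^\nu$. Then $\pi_zx$ has a density on an affine subspace of codimension two. Hence $v(x)$ has a density on an affine subspace of dimension at least $|S\cap[2n-5]|-2$. By Hoeffding's inequality, this dimension is at least $d$ except with probability $e^{-\Omega(n)}$.

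As $N$ is polynomial in $n$, with probability tending to one no sample is exceptional. On that event, almost surely each $v(x_j)$ avoids the affine hull of any $d$ of the others. For large $n$ we can thus fix a sample for which Step 5 succeeds and any $d+1$ of the vectors $v(x_j)$ are affinely independent. A generic linear map $\Gamma:\mathbb R^{2n-5}\to\mathbb R^d$ preserves these finitely many independence relations. In particular, the inputs are distinct.

The first layer of $\theta_0$ computes $\sigma(\pi_zx)$. The first layer of $\theta_1$ computes $v(x)$ and $\sigma(\pi_ux)$, and has one unused neuron. Both layers contain $v(x)$, have separable features, and have the required kernels.

In each network, $d$ neurons of the second layer compute $\Gamma v(x)$ plus a constant large enough to keep them positive on the sample. Four further neurons compute $\sigma(g_k)$, where $g_k$ is a separator of class $k$ on the first layer. These are positive on class $k$ and zero elsewhere. Layers $3,\dots,L-1$ copy these $d+4$ nonnegative neurons, and all remaining neurons are unused. The output is a large multiple of the four class neurons. It needs no bias and has loss at most $\epsilon$.

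Assumption (A1-b) holds with $\varepsilon=0$, because the output uses only four neurons. Assumption (A2) holds for the $d$ neurons that carry $\Gamma v(x)$. For (A3), remove a neuron outside $v(x)$ in the first layer, and an unused neuron in each of the layers $2,\dots,L-3$. $\square$
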